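\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand{\id}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Entropy rates obey second-order bounds that do not depend on the size of the system or the environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The small incremental entangling theorem limits how fast the entropy of a system can change, but not how fast this rate can itself change. We bound the change of the rate for finite-dimensional systems and environments of any size, evolving under a time-independent Hamiltonian. For a coupling of strength $g$ acting through a $d$-dimensional contact, two states at Bures distance $\varepsilon$ have entropy rates that differ by at most $4g\varepsilon\ln(14d/\varepsilon)$. Under such a coupling alone, the second time derivative of the entropy is at least $-4g^2\ln(30d)$, although it has no upper bound. The constant $4$ is optimal in both statements. We then remove the dimension altogether. For any coupling, if the occupied energies span a width $W$ and the entropy fluctuates in time by $\delta$, uniformly or on average, then its rate is at most $W(\delta+4)$ in the same sense. For small $\delta$ the rate is $O(W[\delta\ln(1/\delta)]^{2/3})$, and the exponent $2/3$ is optimal.
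\end{abstract}
\maketitle

When a system $S$ interacts with an environment $E$, its entropy $s=-\tr(\rho_S\ln\rho_S)$ records how far decoherence has progressed, and the \emph{entropy rate} $\dot s$ records how fast it is progressing. Throughout, $S$ and $E$ have finite dimensions $d_S$ and $d_E$. Their joint state $\rho$, pure or mixed, evolves under a time-independent Hamiltonian
\begin{align}
H=H_0+V,\qquad H_0=H_S\otimes\id_E+\id_S\otimes H_E .
\end{align}
At each instant the rate depends only on the state and on the coupling $V$~\cite{duer,lazy}:
\begin{align}
\dot s=\Gamma(\rho,V)=-i\tr\bigl(V[\ln\rho_S\otimes\id_E,\rho]\bigr),
\end{align}
where the logarithm is taken on the support.

The size of $\Gamma$ is well understood. If $V$ touches only a $d$-dimensional factor of $S$ or of $E$, then $|\Gamma|=O(\|V\|_\infty\ln d)$, however large the remainder may be. This is the \emph{small incremental entangling} theorem. It was conjectured by Kitaev~\cite{bravyi} and proved by Van Acoleyen, Mari\"en and Verstraete~\cite{vamv}. The constant was improved in~\cite{audenaert}, and Stottmeister recently obtained the leading term $2\|V\|_\infty\ln d$~\cite{stottmeister}. At the other extreme are the \emph{lazy} states, for which $\Gamma$ vanishes for every coupling~\cite{lazy}. Hutter and Wehner~\cite{hw} showed that almost all states have low rates when $d_E$ is sufficiently large compared with $d_S$. Their key step is that $|\Gamma|=O(\|V\|_\infty d_S\chi)$ whenever $\rho_S$ is within $\chi\le 1/d_S$ of the fully mixed state in trace norm.

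These results describe a single instant. Does a low rate stay low? Can a high rate reverse abruptly, so that the entropy of a large system develops a corner like that of the idealized Page curve~\cite{page}? And once the entropy has equilibrated, must its rate be small? Hutter and Wehner touch on the last question when comparing their work with~\cite{lpsw1,lpsw2}, and appeal to Fannes' inequality~\cite{fannes}. That inequality depends on $d_S$ and has infinite slope at the origin, so it does not by itself control a derivative. What is needed is a bound on $\ddot s$. Avery and Paulos suggested looking for such bounds~\cite{avery}. The second derivative has been studied for product initial states~\cite{yang,cresswell}, where it diverges.

\section{Result}

Here we show that this divergence can occur in one direction only, and we answer the three questions with bounds that contain neither $d_S$ nor $d_E$.

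For $d\geq1$, call a Hermitian operator $V$ a \emph{$(g,d)$-coupling} if $V=\sum_jV_j$, where $\sum_j\|V_j\|_\infty\le g$ and each $V_j$ is a sum of at most $d^2$ product operators. A coupling that touches only a $d$-dimensional factor on one side is a $(\|V\|_\infty,d)$-coupling. A boundary made of $N$ bonds of norm at most $J$ between $d$-level sites is an $(NJ,d)$-coupling.

Our first result is a Fannes inequality for the entropy rate. It compares any two states, and neither needs to be near the fully mixed one.

\begin{theorem}\label{thm:fannes}
Let $V$ be a $(g,d)$-coupling, and let $\rho,\rho'$ be states on $SE$ at Bures distance $\varepsilon=(2-2\|\sqrt\rho\sqrt{\rho'}\|_1)^{1/2}>0$. Then
\begin{align}\label{eq:fannes}
|\Gamma(\rho,V)-\Gamma(\rho',V)|\le 4g\,\varepsilon\ln\frac{14d}{\varepsilon}.
\end{align}
\end{theorem}

The second result carries small incremental entangling to second order. The function $s(t)$ is continuously differentiable, but it need not be twice differentiable everywhere. An inequality $\ddot s\ge-A(t)$ will therefore mean that $\dot s(t_2)-\dot s(t_1)\ge-\int_{t_1}^{t_2}A(t)\,\dd t$ for all $t_1<t_2$.

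\begin{theorem}\label{thm:inertia}
Let $V=\sum_jV_j$ be a $(g,d)$-coupling. Let $\sigma(t)\le g$ be its standard deviation in the state $\rho(t)$, and put $g'=\sum_j(\|[H_S,V_j]\|_\infty+\|[H_E,V_j]\|_\infty)$. For every initial state,
\begin{align}\label{eq:inertia}
\ddot s(t)\ge-\bigl(4g\sigma(t)+2g'\bigr)\ln(30d).
\end{align}
Moreover, for $0<gh\le1$,
\begin{align}\label{eq:persist}
|\dot s(t+h)-\dot s(t)|\le(4g^2+2g')\,h\ln\frac{14d}{gh}.
\end{align}
\end{theorem}

The local Hamiltonians enter only through $g'$. On a lattice of bounded degree with on-site and nearest-neighbour terms of norm at most $J$, we have $g'=O(NJ^2)$ regardless of the volume. By~\eqref{eq:inertia}, a growing entropy cannot stop abruptly. By~\eqref{eq:persist}, a low rate stays low for a time that does not shrink with the volume.

The third result holds for any coupling and involves no dimension at all. For $1\le p<\infty$ define the long-time mean
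\begin{align}
M_p(F)=\lim_{T\to\infty}\Bigl(\frac1T\int_0^T|F(t)|^p\,\dd t\Bigr)^{1/p},
\end{align}
and let $M_\infty(F)=\sup_t|F(t)|$. We apply $M_p$ only to continuous quasiperiodic functions, on which it is a translation-invariant norm. The fluctuation of the entropy is
\begin{align}
\delta_p=\min_{c\in\mathbb R}M_p(s-c).
\end{align}

\begin{theorem}\label{thm:bernstein}
Suppose that the eigenvalues of $H$ occupied by the initial state lie in an interval of length $W>0$. Then, for $1\le p\le\infty$,
\begin{align}
M_p(\dot s)&\le W(\delta_p+4),\label{eq:b1}\\
\ddot s(t)&\ge-W^2(\delta_\infty+5).\label{eq:b2}
\end{align}
If $0<\delta_p\le1/5$, then, with a universal constant $C$,
\begin{align}\label{eq:b3}
M_p(\dot s)\le CW\Bigl(\delta_p\ln\frac1{\delta_p}\Bigr)^{2/3}.
\end{align}
\end{theorem}

If $s$ were the expectation value of an observable, Bernstein's inequality~\cite{boas} would give $M_p(\dot s)\le W\delta_p$. The entropy thus obeys the same law up to an additive constant. For small fluctuations it obeys a different law, with exponent $2/3$.

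We will see that the factor $4$ in~\eqref{eq:fannes} and~\eqref{eq:inertia}, the coefficients of $\delta_p$ and $\delta_\infty$ in~\eqref{eq:b1} and~\eqref{eq:b2}, and the exponent of $\delta_p$ in~\eqref{eq:b3} are all optimal.

\section{Proof}

The proof has three steps. We first express the entropy rate as the derivative of an analytic function, which gives Theorem~\ref{thm:fannes}. We then bound $\ddot s$ in terms of the entanglement of the velocity vector, which gives Theorem~\ref{thm:inertia}. Finally, we compare the entropy with an observable, which gives Theorem~\ref{thm:bernstein}.

We purify the state and count the purifying system as part of $E$. This changes none of $g,g',d,\sigma,W$. A vector $X$ on $SE$ is then regarded as a matrix, with $\ip XY=\tr X^\dagger Y$ and reduced operator $XX^\dagger$ on $S$. We write $\|X\|$, $\|X\|_1$ and $\|X\|_\infty$ for its Hilbert--Schmidt, trace and operator norms. Given a Schmidt decomposition $X=\sum_kx_k\,u_k\otimes v_k$ with $x_k>0$, and $f(x)=-x^2\ln x^2$, define
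\begin{align}
G(X)=\sum_kf(x_k),\qquad
\Omega X=-\sum_kx_k\ln x_k^2\;u_k\otimes v_k,\qquad
X[z]=\sum_kx_k^{1+z}\,u_k\otimes v_k .
\end{align}
For a unit vector, $G$ is the entropy of $S$. The map $\Omega$ is not linear.

The Hermitian matrix $\tilde X=\bigl(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\bigr)$ has nonzero eigenvalues $\pm x_k$, so $G(X)=\frac12\tr f(\tilde X)$. Since $f$ is continuously differentiable, so is $G$, and its derivative in the direction $Y$ is $2\re\ip{\Omega X-X}{Y}$. Hence $\Gamma(\psi,V)=2\im\ip{\Omega\psi}{V\psi}$ for a unit vector $\psi$.

\smallskip\noindent
{\bf The rate as an analytic derivative:\ }
For Hermitian $V$ put
\begin{align}
B_V(Z,X)=\ip{\Omega Z}{VX}-\ip{Z}{V\Omega X}.
\end{align}
Then $B_V(\psi,\psi)=i\Gamma(\psi,V)$ and $B_V(Z,X)=-\overline{B_V(X,Z)}$. The map $\Omega$ is a version of the Kalton--Peck map~\cite{kp}. The idea of estimating its commutator with a linear operator by differentiating an interpolation family is due to Rochberg and Weiss~\cite{rw}. We combine it with the following form of Bernstein's inequality, proved in the appendix.

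\begin{lemma}\label{lem:strip}
Let $F$ be entire and bounded on the strip $|\re z|\le1$, and let $0<m\le m'$. Suppose that $|F|\le m'$ on the lines $\re z=\pm1$, and that $|F(iy)|+|F(-iy)|\le2m\sqrt{1+y^2}$ for all real $y$. Then $|F'(0)|\le m\ln(7m'/m)$.
\end{lemma}

\begin{lemma}\label{lem:B}
Let $V$ be a $(g,d)$-coupling. Let $X,Y,Z$ have norm at most one, with $\|X-Y\|\le\varepsilon\le2$ and $\varepsilon>0$. Then
\begin{align}
|B_V(Z,X)|&\le2g\ln(7d),\qquad |B_{\id}(Z,X)|\le2,\label{eq:Bsize}\\
|B_V(Z,X)-B_V(Z,Y)|&\le2g\,\varepsilon\ln(14d/\varepsilon).\label{eq:Bdiff}
\end{align}
\end{lemma}

\begin{proof}
Each $V_j$ maps a unit product vector to a vector of Schmidt rank at most $d^2$, whose trace norm is therefore at most $d\|V_j\|_\infty$. By the triangle inequality, $\|VX\|_1\le dg\|X\|_1$ for all $X$.

The function $F_X(z)=\ip{Z[-\bar z]}{VX[z]}$ is entire and bounded on the strip, and $F_X'(0)=\frac12B_V(Z,X)$. We have
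\begin{align*}
\|X[z]\|_1\le1\quad(\re z=1),\qquad
\|X[z]\|\le1\quad(\re z=0),\qquad
\|X[z]\|_\infty\le1\quad(\re z=-1),
\end{align*}
and likewise for $Z$. Thus $|F_X|\le g$ on the imaginary axis. H\"older's inequality gives $|F_X|\le dg$ on both boundary lines, where on $\re z=-1$ we let $V$ act on the first argument. Lemma~\ref{lem:strip} now gives the first bound in~\eqref{eq:Bsize}. For $V=\id$, the three-lines theorem gives $|F_X|\le1$ on the whole strip, and Cauchy's estimate gives the second bound.

For~\eqref{eq:Bdiff}, fix a real $y$. The function $\varphi(x)=x|x|^{iy}$ on $\mathbb R$ has Lipschitz constant $\sqrt{1+y^2}$. Taking matrix elements between eigenvectors of $\tilde X$ and eigenvectors of $\tilde Y$ shows that $\|\varphi(\tilde X)-\varphi(\tilde Y)\|\le\sqrt{1+y^2}\,\|\tilde X-\tilde Y\|$. The two nonzero blocks of $\varphi(\tilde X)$ are $X[iy]$ and $X[-iy]^\dagger$. Therefore
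\begin{align}
\|X[iy]-Y[iy]\|^2+\|X[-iy]-Y[-iy]\|^2\le2(1+y^2)\varepsilon^2 .
\end{align}
So Lemma~\ref{lem:strip} applies to $F_X-F_Y$, with $m=g\varepsilon$ and $m'=2dg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fannes}]
By Uhlmann's theorem~\cite{uhlmann}, the two states have purifications $\psi,\phi$ with $\|\psi-\phi\|=\varepsilon$. Their rates differ by at most
\begin{align*}
|B_V(\psi,\psi)-B_V(\psi,\phi)|+|B_V(\phi,\psi)-B_V(\phi,\phi)| ,
\end{align*}
where we used $B_V(Z,X)=-\overline{B_V(X,Z)}$ in the second term. Apply~\eqref{eq:Bdiff} to each term.
\end{proof}

\smallskip\noindent
{\bf The entanglement of the velocity:\ }
The Hessian of the entanglement entropy was computed by Gour and Friedland~\cite{gf}. It contains logarithms of arbitrarily small Schmidt coefficients. The next lemma bounds it from below with no reference to the dimension.

\begin{lemma}\label{lem:hess}
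Let $\psi(t)$ be a smooth curve of unit vectors. At any time at which $\psi$ is an invertible square matrix,
\begin{align}\label{eq:hess}
\ddot s\ge2\|\dot\psi\|^2G(\eta)+2\re\ip{\Omega\psi}{\ddot\psi}-4\|\dot\psi\|^2,
\end{align}
where $\eta$ is a unit vector of which $\dot\psi$ is a multiple.
\end{lemma}

\begin{proof}
Put $Y=\dot\psi$, and work in an eigenbasis of $\tilde\psi$, with eigenvalues $\xi_i$. The divided-difference formula for derivatives of matrix functions~\cite{bhatia} gives
\begin{align}\label{eq:dk}
\frac{\dd^2}{\dd u^2}G(\psi+uY)\Big|_{u=0}=\frac12\sum_{i,j}\frac{f'(\xi_i)-f'(\xi_j)}{\xi_i-\xi_j}\,|\tilde Y_{ij}|^2 ,
\end{align}
where the quotient means $f''(\xi_i)$ if $\xi_i=\xi_j$. The quotient is the mean of $f''(x)=-2\ln x^2-6$ between $\xi_i$ and $\xi_j$. The mean of $x^2$ on that interval is at most $(\xi_i^2+\xi_j^2)/2$. By Jensen's inequality the quotient is at least $-2\ln[(\xi_i^2+\xi_j^2)/2]-6$.

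This lower bound depends only on the eigenvalues of $\tilde\psi^2=\psi\psi^\dagger\oplus\psi^\dagger\psi$, so the resulting sum can be evaluated in the Schmidt bases. The two blocks of $\tilde Y$ contribute equally, and~\eqref{eq:dk} is at least
\begin{align}\label{eq:T}
-2\ip{Y}{(\ln T)Y}-6\|Y\|^2,\qquad T=\tfrac12(\rho_S\otimes\id+\id\otimes\rho_E),
\end{align}
where $\rho_S,\rho_E$ are the marginals of $\psi$.

We claim that $-\ip{\eta}{(\ln T)\eta}\ge G(\eta)$ for every unit vector $\eta$. By continuity we may take $\eta=\sum_k\sqrt{\lambda_k}\ket{kk}$ to have full Schmidt rank. Define $T_\eta$ as in~\eqref{eq:T}, using the marginals of $\eta$. Operator concavity of the logarithm gives the tangent bound
\begin{align}
\ln T\le\ln T_\eta+\int_0^\infty(T_\eta+u)^{-1}(T-T_\eta)(T_\eta+u)^{-1}\,\dd u .
\end{align}
Here $T_\eta\ket{kk}=\lambda_k\ket{kk}$, and $\bra{kk}T\ket{ll}=0$ for $k\ne l$. The expectation of the integral in $\eta$ is therefore
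\begin{align*}
\sum_k\bigl(\bra{kk}T\ket{kk}-\lambda_k\bigr)=\tfrac12(\tr\rho_S+\tr\rho_E)-1=0 .
\end{align*}
The expectation of $\ln T_\eta$ is $-G(\eta)$, which proves the claim.

By the chain rule, $\ddot s$ is the sum of~\eqref{eq:dk} and $2\re\ip{\Omega\psi-\psi}{\ddot\psi}$. Since $\re\ip\psi{\ddot\psi}=-\|\dot\psi\|^2$, we obtain~\eqref{eq:hess}.
\end{proof}

Invertibility is no restriction in what follows. We can make $\psi$ square by enlarging the smaller space and extending the operators by zero. A small change of $\psi(0)$ changes $s$, $\dot s$ and $\sigma$ by amounts that are small uniformly in $t$, so we may assume that $\psi(0)$ is invertible. The analytic function $\det\psi(t)$ then has isolated zeros. Since $\dot s$ is continuous, it suffices to prove our pointwise bounds at the remaining times. We call the time in question $t=0$.

\begin{proof}[Proof of Theorem~\ref{thm:inertia}]
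We pass to the interaction picture, which leaves $s$ unchanged. The operator $V(t)=e^{iH_0t}Ve^{-iH_0t}$ is a $(g,d)$-coupling. Its derivative $\dot V(t)$ is a $(g',d)$-coupling, because a commutator with $H_S$ or with $H_E$ maps product operators to product operators.

Let $v=\ip\psi{V\psi}$, and write $(V-v)\psi=\sigma\eta$ with $\|\eta\|=1$. After multiplying $\psi(t)$ by $e^{ivt}$, we have
\begin{align*}
\dot\psi=-i\sigma\eta,\qquad\ddot\psi=-\sigma(V-v)\eta-i\dot V\psi
\end{align*}
at $t=0$. Since $\sigma G(\eta)=\ip{\Omega\eta}{(V-v)\psi}$, Lemma~\ref{lem:hess} and~\eqref{eq:Bsize} give
\begin{align}
\ddot s&\ge2\sigma\re\bigl(B_V(\eta,\psi)-vB_{\id}(\eta,\psi)\bigr)-4\sigma^2+\Gamma(\psi,\dot V)\nonumber\\
&\ge-4\sigma\bigl(g\ln(7d)+|v|+\sigma\bigr)-2g'\ln(7d).
\end{align}
From $v^2+\sigma^2\le g^2$ we get $|v|+\sigma\le\sqrt2\,g$. As $7e^{\sqrt2}<30$, this proves~\eqref{eq:inertia}.

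For~\eqref{eq:persist}, note that $\dot s(t)=\Gamma(\psi(t),V(t))$ and $\|\psi(t+h)-\psi(t)\|\le gh$. Changing the state costs at most $4g^2h\ln(14d/gh)$, by two uses of~\eqref{eq:Bdiff}. Changing the coupling costs at most $2g'h\ln(7d)$, by~\eqref{eq:Bsize} and the linearity of $\Gamma$ in $V$.
\end{proof}

\smallskip\noindent
{\bf Comparison with an observable:\ }
On the span of a few states, entanglement entropy behaves roughly like an expectation value (compare~\cite{lps,ads}). We need a version of this fact that also controls the gradient.

\begin{lemma}\label{lem:ref}
Let $\tau>0$ be a state on $S$, and put $Q=-\ln\tau\otimes\id_E$. If $XX^\dagger\le\lambda\tau$, then
\begin{align}
\|X\|^2-1\le\ip X{QX}-G(X)\le\|X\|^2\ln\lambda,\qquad
\|\Omega X-QX\|^2\le1+(\lambda-2)\|X\|^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $\tau$ have eigenvalues $\tau_l$ and eigenvectors $e_l$. Following Nussbaum and Szko\l a~\cite{ns}, put $w_{kl}=x_k^2|\ip{e_l}{u_k}|^2$ and $y_{kl}=x_k^2/\tau_l$. The two quantities to be bounded are $\sum w\ln y$ and $\sum w\ln^2y$. We have
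\begin{align*}
\sum w=\|X\|^2,\qquad\sum w/y\le1,\qquad\sum wy=\tr\bigl((XX^\dagger)^2\tau^{-1}\bigr)\le\lambda\|X\|^2 .
\end{align*}
The three bounds follow from $\ln y\ge1-1/y$, Jensen's inequality, and $\ln^2y\le y+1/y-2$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Shift $H$ by a constant, set it to zero on the unoccupied eigenspaces, and rescale time, so that $W=1$ and $\|H\|_\infty\le\frac12$. Then make the reduction to invertible $\psi$. Every expectation value $q(t)$ is a finite sum of exponentials $e^{i\omega t}$ with $|\omega|\le1$. It therefore satisfies the interpolation formulas of M.~Riesz type~\cite{boas},
\begin{align}\label{eq:riesz}
\dot q(0)=\sum_{n\in\mathbb Z}a_n\,q\bigl((n+\tfrac12)\pi\bigr),\qquad
\ddot q(0)=\sum_{n\in\mathbb Z}b_n\,q(n\pi),
\end{align}
where
\begin{align*}
a_n=\frac{(-1)^n}{\pi^2(n+\frac12)^2},\qquad b_0=-\frac13,\qquad b_n=\frac{2(-1)^{n+1}}{\pi^2n^2}\quad(n\ne0).
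\end{align*}
For a single exponential, these are the Fourier series of a triangular wave and of $\omega^2$ on $[-1,1]$. Note that $\sum a_n=\sum b_n=0$ and $\sum|a_n|=\sum|b_n|=1$. Using $\sum_{j\geq1}j^{-2}\ln j<1$, we also find
\begin{align}\label{eq:sums}
\sum_{\pm a_n>0}|a_n|\ln\frac4{|a_n|}<\ln\pi+\frac8{\pi^2}<2,\qquad
\sum_{b_n<0}|b_n|\ln\frac4{|b_n|}<\frac{\ln12}3+\frac{\ln(8\pi^2)}6+\frac2{\pi^2}<2,
\end{align}
for either choice of sign in the first sum.

With $\eta$ as in Lemma~\ref{lem:hess}, choose the reference state
\begin{align}
\tau=\frac14\Bigl(\rho_S(0)+\eta\eta^\dagger+\sum_n|a_n|\,\rho_S\bigl((n+\tfrac12)\pi\bigr)+\sum_n|b_n|\,\rho_S(n\pi)\Bigr),
\end{align}
and let $q(t)=\ip{\psi(t)}{Q\psi(t)}$. By Lemma~\ref{lem:ref}, the difference $q-s$ lies in $[0,\ln(4/|a_n|)]$ at time $(n+\frac12)\pi$, and in $[0,\ln(4/|b_n|)]$ at time $n\pi$. The same lemma gives $\ip\eta{Q\eta}-G(\eta)\le\ln4$ and $\|\Omega\psi-Q\psi\|\le\sqrt3$ at $t=0$. Since $\|\dot\psi\|\le\frac12$ and $\|\ddot\psi\|\le\frac14$, we obtain
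\begin{align}
|\dot s(0)-\dot q(0)|&=2|\re\ip{\Omega\psi-Q\psi}{\dot\psi}|\le\sqrt3,\\
\ddot s(0)-\ddot q(0)&\ge-2\|\dot\psi\|^2\ln4-2\sqrt3\,\|\ddot\psi\|-4\|\dot\psi\|^2>-3 .
\end{align}
The second line uses Lemma~\ref{lem:hess} and $\ddot q=2\ip{\dot\psi}{Q\dot\psi}+2\re\ip{Q\psi}{\ddot\psi}$. Combining these bounds with~\eqref{eq:riesz} and~\eqref{eq:sums}, and restoring a general time $t$, yields
\begin{align}
\Bigl|\dot s(t)-\sum_na_n\,s\bigl(t+(n+\tfrac12)\pi\bigr)\Bigr|\le4,\qquad
\ddot s(t)\ge\sum_nb_n\,s(t+n\pi)-5 .
\end{align}
In both sums we may replace $s$ by $s-c$. This proves~\eqref{eq:b1} and~\eqref{eq:b2}. The proof of~\eqref{eq:b3} needs one more ingredient and is given in the appendix.
\end{proof}

\smallskip\noindent
{\bf Optimality:\ }
We use a rotation between a product state and a maximally entangled state, as in~\cite{bravyi}. Let $\ket\alpha=\ket{00}$, $\ket\beta=r^{-1/2}\sum_{k=1}^r\ket{kk}$ and $H=V=\ket\alpha\bra\beta+\ket\beta\bra\alpha$. This is a $(1,d)$-coupling with $d=\sqrt{2r}$. Along $\psi(t)=\cos t\,\ket\alpha-i\sin t\,\ket\beta$ we have $\sigma=1$, $g'=0$, $W=2$ and
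\begin{align}\label{eq:example}
\dot s=\sin2t\,\ln(r\cot^2t),\qquad\ddot s=2\cos2t\,\ln(r\cot^2t)-4 .
\end{align}

For the states $\psi(0)$ and $\psi(t)$, the ratio of the two sides of~\eqref{eq:fannes} tends to one as $t\to0$, uniformly in $r$. At $\cot^2t=1/\ln r$ we have $\ddot s=-(4+o(1))\ln d$ as $r\to\infty$, which matches~\eqref{eq:inertia}. Since $s=\sin^2t\,\ln r+O(1)$ and $\dot s=\sin2t\,\ln r+O(1)$, the same limit matches~\eqref{eq:b1} for every $p$, and it matches~\eqref{eq:b2}. Already for $r=1$, the second derivative is unbounded above near $t=0$, and the third is unbounded in both directions.

For the exponent in~\eqref{eq:b3}, take $r=1$. The series $\ln\sin^2t=-\ln4-2\sum_{n\ge1}n^{-1}\cos2nt$ gives
\begin{align}
s(t)=2\ln2-1-\sum_{n=2,4,\dots}\frac{2\cos2nt}{n(n^2-1)} .
\end{align}
Give each side an extra $N$-level register on which $H$ does not act, with $N$ even. Start from $N^{-1/2}\sum_{j=1}^N\psi(\pi j/N)\otimes\ket{jj}$. The entropy is then
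\begin{align}
s_N(t)=\ln N+\frac1N\sum_{j=1}^Ns\Bigl(t+\frac{\pi j}N\Bigr)=\mathrm{const}-\sum_{k\ge1}\frac{2\cos2kNt}{kN(k^2N^2-1)} .
\end{align}
Thus $\delta_p=O(N^{-3})$. On the other hand, $M_p(\dot s_N)$ is at least the mean of $\dot s_N\sin2Nt$, which is $2/(N^2-1)$. No exponent larger than $2/3$ is therefore possible for any $p$, even when only two qubits interact.

\section{Discussion}

We have seen that the entropy has a form of inertia. If $\ddot s\ge-A$ between times $t$ and $t+h$, with $A$ constant, then
\begin{align}\label{eq:taylor}
s(t+h)\ge s(t)+h\dot s(t)-\tfrac12Ah^2 .
\end{align}
An entropy that is growing at rate $\dot s$ must thus go on to gain at least $\dot s^2/2A$. It cannot exceed $\ln d_S$, so Theorem~\ref{thm:inertia} with $H_0=0$ gives
\begin{align}
|\Gamma(\rho,V)|\le g\sqrt{8\ln(30d)\,(\ln d_S-s)}
\end{align}
for every state and every $(g,d)$-coupling. This gives a dynamical reason for the low rates found in~\cite{hw}: a nearly maximal entropy has no room in which to slow down.

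Theorem~\ref{thm:inertia} also settles the question of corners when the boundary is of bounded size. Consider systems of growing volume with $g$, $g'$ and $d$ bounded, such as spin chains with bounded nearest-neighbour terms cut at one bond. Their rates are uniformly bounded by~\eqref{eq:Bsize} and equicontinuous by~\eqref{eq:persist}. By the Arzel\`a--Ascoli theorem, any pointwise limit of $s(t)-s(0)$ is continuously differentiable, and the rates converge to its derivative. Quantitatively, suppose that $\ddot s\geq-A$ and $s(t)\le s_*-\gamma|t-t_0|$ for $|t-t_0|\le\gamma/A$. Adding~\eqref{eq:taylor} for $h=\pm\gamma/A$ gives
\begin{align}
s(t_0)\le s_*-\frac{\gamma^2}{2A}.
\end{align}
For a lattice boundary of $N$ bonds, if $\gamma$ is of order $N$ and $\sigma=O(\sqrt N)$, the corner is missed by at least order $\sqrt N$. Square-root corrections of this kind have been found near entanglement transitions in models of chaotic eigenstates and in holography~\cite{ms,dw,mww}.

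Theorem~\ref{thm:bernstein} ties the entropy rate to what the entropy does along the same trajectory. A $d$-dimensional contact acting alone can change the entropy by at most $2\ln d$ in total~\cite{bhls}, so~\eqref{eq:b1} recovers small incremental entangling with leading term $2\|V\|_\infty\ln d$. Inequality~\eqref{eq:b3} supplies the step from equilibration to low rates. If $\delta_1$ is exponentially small in the number of particles and $W$ is polynomial, the average absolute rate is exponentially small. Only the entropy needs to equilibrate. The state $\rho_S$ may keep moving, and $S$ may be as large as $E$.

We do not know whether the logarithm in~\eqref{eq:b3} can be removed. We have not optimized the additive constants or the constants inside the logarithms.

\section{Appendix}

This appendix contains the two proofs deferred above.

\smallskip\noindent
{\bf Proof of Lemma~\ref{lem:strip}.}
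For $L>0$ consider the kernel
\begin{align}
K(z)=\frac{(\pi/2)^2}{\sin^2(\pi z/2)\cosh Lz}.
\end{align}
Integrate $FK/2\pi i$ around the rectangle with sides $\re z=\pm1$ and $\im z=\pm n\pi/L$, and let the integer $n$ tend to infinity. The contribution of the horizontal sides vanishes. On the vertical sides, $|\sin(\pi z/2)|=\cosh(\frac\pi2\im z)$ and $|\cosh Lz|\ge\sinh L$, so together they contribute at most $m'/\sinh L$ in absolute value.

Since $K(z)=z^{-2}+O(1)$, the residue at the origin is $F'(0)$. The other poles are at $\pm iy_n$, where $y_n=(n+\frac12)\pi/L$ and $n\ge0$. We have
\begin{align*}
\frac{\sinh^2(\pi y/2)}{(\pi y/2)^2}\ge1+\frac{\pi^2y^2}{12}\ge\sqrt{1+y^2}.
\end{align*}
The absolute values of their residues therefore sum to at most
\begin{align}
\sum_{n\ge0}\frac{2m\sqrt{1+y_n^2}\,(\pi/2)^2}{L\sinh^2(\pi y_n/2)}\le\sum_{n\ge0}\frac{2m}{Ly_n^2}=mL .
\end{align}
Thus $|F'(0)|\le mL+m'/\sinh L$. Choose $\sinh L=m'/m\ge1$. Then $e^L\le(1+\sqrt2)m'/m$, and the claim follows from $e(1+\sqrt2)<7$.\qed

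\smallskip\noindent
{\bf A result from matrix analysis.}
Hein\"avaara~\cite{heinavaara} proved that for any Hermitian matrices $A_1,A_2$ of the same size there is a positive measure $\mu$ on $\mathbb R^2$, their tracial joint spectral measure, such that
\begin{align}\label{eq:tjsm}
\tr|xA_1+yA_2|^\nu=\nu(\nu+1)\int|ax+by|^\nu\,\dd\mu(a,b)\qquad\text{for all }x,y\in\mathbb R,\ \nu>0 .
\end{align}
We use this to show that, along a straight line, the second derivative of $G$ dominates its Poisson averages. Let $P_h(t)=h/[\pi(t^2+h^2)]$, so that $|P_h''(t)|\le2h/(t^2+h^2)^2$. Define
\begin{align}
\Lambda_h[F]=F''(0)-\int_{\mathbb R}P_h''(t)F(t)\,\dd t .
\end{align}
This linear functional vanishes on polynomials of degree at most two.

\begin{lemma}\label{lem:line}
If $X$ is an invertible square matrix, then $\Lambda_h[t\mapsto G(X+tY)]\ge0$ for every $Y$ and every $h>0$.
\end{lemma}

\begin{proof}
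Apply~\eqref{eq:tjsm} to $\tilde X$ and $\tilde Y$. All absolute moments of $\mu$ of positive order are finite, so we may differentiate at $\nu=2$. Up to a quadratic polynomial in $t$, this gives
\begin{align}\label{eq:rep}
G(X+tY)=3\int f(a+tb)\,\dd\mu(a,b).
\end{align}
The integrand has second derivative $-b^2(2\ln(a+tb)^2+6)$, and the $P_h$-average of $\ln(a+tb)^2$ is $\ln(a^2+h^2b^2)$. Integration by parts gives
\begin{align}
\Lambda_h[t\mapsto f(a+tb)]=2b^2\ln\Bigl(1+\frac{h^2b^2}{a^2}\Bigr)\ge0 .
\end{align}
The value is zero if $b=0$, and $+\infty$ if $a=0\ne b$.

It remains to integrate this inequality over $\mu$. Fubini's theorem applies to the term with $P_h''$, because $f(x)=O(|x|+|x|^{5/2})$. For the other term, the symmetric second difference quotients of $f(a+tb)$ at $t=0$, with step at most one, are bounded below by the $\mu$-integrable function $-b^2(4\ln(|a|+|b|)+6)$. By Fatou's lemma, the second derivative of the integral in~\eqref{eq:rep} is at least the integral of the second derivatives.
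\end{proof}

\smallskip\noindent
{\bf Proof of~\eqref{eq:b3}.}
As before, $W=1$, $\|H\|_\infty\le\frac12$, and $\psi(0)$ is invertible. Fix $0<h\le\frac12$. All implied constants below are universal. We compare the trajectory with its tangent line, to which Lemma~\ref{lem:line} applies.

Put $\psi_k=(-iH)^k\psi(0)$, so that $\|\psi_k\|\le2^{-k}$ and $\psi(t)=\sum_kt^k\psi_k/k!$. This time let $\tau$ be the state proportional to $\sum_{k\geq0}\psi_k\psi_k^\dagger$, and again put $Q=-\ln\tau\otimes\id_E$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:dom}
Z=\sum_kc_k\psi_k\quad\Longrightarrow\quad ZZ^\dagger\le2\Bigl(\sum_k|c_k|^2\Bigr)\tau .
\end{align}
For $q(t)=\ip{\psi(t)}{Q\psi(t)}$, Lemma~\ref{lem:ref} with $\lambda=2e^{2|t|}$ gives
\begin{align}\label{eq:qs}
0\le q(t)-s(t)\le2|t|+1 .
\end{align}
Define $\Phi(X)=G(X)-\ip X{QX}+\|X\|^2$ and $\Delta X=\Omega X-QX$. The derivative of $\Phi$ in the direction $Z$ is $2\re\ip{\Delta X}Z$. Consider the remainder
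\begin{align}
R(t)=\Phi(\psi(t))-\Phi(\psi_0+t\psi_1)-t^2\re\ip{\Delta\psi_0}{\psi_2}.
\end{align}
Lemma~\ref{lem:ref} and~\eqref{eq:dom} give $\|\Delta\psi_0\|=O(1)$. They also give $R(t)=O(t^2\ln(2+|t|))$ for $|t|\ge\frac12$.

For $0<|t|\le\frac12$, write $\psi(t)=\psi_0+t\psi_1+t^2Z$. Then $\|Z-\psi_2/2\|=O(|t|)$, and $\|\Delta Z\|=O(1)$ by~\eqref{eq:dom} and Lemma~\ref{lem:ref}. For $0\le u\le1$ let $Y_u=\psi_0+t\psi_1+ut^2Z$, so that $\|Y_u-\psi_0\|\le|t|$. Since $Q$ is Hermitian,
\begin{align}
\ip Z{\Delta Y_u-\Delta\psi_0}=\ip{\Delta Z}{Y_u-\psi_0}-B_{\id}(Z,Y_u)+B_{\id}(Z,\psi_0)=O\Bigl(|t|\ln\frac1{|t|}\Bigr).
\end{align}
Here we applied~\eqref{eq:Bdiff} to the vectors $Z/2$, $Y_u/2$ and $\psi_0/2$, which have norm at most one, and used $B_{\id}(Z,X)=4B_{\id}(Z/2,X/2)$. It follows that
\begin{align}
R(t)=2t^2\int_0^1\re\ip{\Delta Y_u}Z\,\dd u-t^2\re\ip{\Delta\psi_0}{\psi_2}=O\Bigl(|t|^3\ln\frac1{|t|}\Bigr).
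\end{align}
The function $R$ is smooth near zero, so $R''(0)=0$. Splitting the integral against $P_h''$ at $|t|=h$ and at $|t|=\frac12$, we find
\begin{align}\label{eq:LR}
|\Lambda_h[R]|=O\Bigl(h\ln\frac1h+h\int_h^{1/2}\frac{\ln(1/t)}t\,\dd t+h\Bigr)=O\Bigl(h\ln^2\frac1h\Bigr).
\end{align}

We next estimate $\Lambda_h[q]$. We have $\Lambda_h[e^{i\omega t}]=-\omega^2(1-e^{-h|\omega|})$. Divide this function of $\omega$ by $h$, and multiply it by a fixed smooth compactly supported cutoff equal to one on $[-1,1]$. The result is twice continuously differentiable with Lipschitz second derivative, uniformly in $h$. It therefore equals $\int\kappa_h(t)e^{i\omega t}\dd t$, where $\kappa_h(t)=O((1+|t|)^{-3})$ and $\int\kappa_h=0$. The frequencies of $q$ lie in $[-1,1]$. Using~\eqref{eq:qs}, we obtain for any constant $c$
\begin{align}\label{eq:Lq}
\Lambda_h[q]=h\int\kappa_h(t)\bigl(q(t)-c\bigr)\,\dd t=h\int\kappa_h(t)\bigl(s(t)-c\bigr)\,\dd t+O(h).
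\end{align}

Up to a quadratic polynomial, $s(t)=G(\psi_0+t\psi_1)+q(t)+R(t)$. Apply $\Lambda_h$, and use Lemma~\ref{lem:line}, \eqref{eq:LR} and~\eqref{eq:Lq}. Restoring a general time, we get $\ddot s(t)\ge-A(t)$, where
\begin{align}
A(t)=\int\bigl(|P_h''(u)|+h|\kappa_h(u)|\bigr)\,|s(t+u)-c|\,\dd u+C_0\,h\ln^2\frac1h
\end{align}
and $C_0$ is universal. Choose $c$ with $M_p(s-c)=\delta_p$. The kernel has integral $O(h^{-2})$, so Minkowski's inequality gives $M_p(A)=O(\delta_p/h^2+h\ln^2(1/h))$.

Integrating $\ddot s\ge-A$ twice, forwards and backwards in time, gives
\begin{align}
h|\dot s(t)|\le\sum_\pm\Bigl(|s(t\pm h)-s(t)|+\int_0^h(h-u)A(t\pm u)\,\dd u\Bigr).
\end{align}
Hence
\begin{align}\label{eq:final}
M_p(\dot s)\le\frac{4\delta_p}h+hM_p(A)=O\Bigl(\frac{\delta_p}h+h^2\ln^2\frac1h\Bigr).
\end{align}
The resulting bound on $M_p(\dot s)$ extends by continuity to initial states that are not invertible. Finally, take $h^3=\delta_p/\ln^2(1/\delta_p)$. For $\delta_p\le1/5$ we have $h\le\frac12$ and $\ln(1/h)\le\ln(1/\delta_p)$, and~\eqref{eq:final} gives~\eqref{eq:b3}.\qed

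\end{document}
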